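# The sharp confidence level for weak duality in large zero-sum games with i.i.d. payoffs and joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Leung and Lisser proved weak duality for random-payoff zero-sum games with joint chance constraints when both confidence levels exceed $1/2$. We find the best constant that can replace $1/2$ in large games with independent and identically distributed (i.i.d.) payoffs. Let $N$ be the smaller dimension of the payoff matrix, and let $\gamma_N\sim(\log N)/N$ be the root of $\gamma=(1-\gamma)^N$ in $(0,1)$. If $N$ exceeds an absolute constant, which we do not compute, then weak duality holds whenever both levels exceed $\gamma_N$. The common law of the entries and the larger dimension are arbitrary. At the level $\gamma_N$ itself, weak duality fails for suitable Bernoulli payoffs. For square i.i.d. games of every size we also give a weaker, explicit bound.

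**Keywords:** Stochastic programming; Zero-sum game; Joint chance constraints; Weak duality; Majorization

## 1. Introduction

A two-person zero-sum game is described by an $n\times m$ matrix $A$. Player I chooses a mixed strategy $x\in\Delta_n$, Player II chooses $y\in\Delta_m$, and Player II pays $x^TAy$ to Player I. Here $\Delta_k$ is the probability simplex of $\mathbb R^k$. For deterministic $A$, the largest gain that Player I can guarantee equals the smallest loss that Player II can guarantee (von Neumann, 1928).

When $A$ is random, each player may ask for a guarantee that holds with a prescribed probability against all replies at once. Fix confidence levels $\alpha,\beta\in(0,1)$, and let $e_k$ be the all-ones vector of $\mathbb R^k$. Player I solves

$$P^*:=\max\{d:\ \Pr\{A^Tx\ge de_m\}\ge\alpha,\ x\in\Delta_n\},\tag{1}$$

and Player II solves

$$D^*:=\min\{t:\ \Pr\{Ay\le te_n\}\ge\beta,\ y\in\Delta_m\}.\tag{2}$$

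Both values are finite, and they are attained because the probabilities are upper semicontinuous.

Cheng, Leung, and Lisser (2016, Theorem 3.0.1) proved the weak duality $P^*\le D^*$ for $\alpha,\beta>1/2$. This constant cannot be lowered for general matrices. It also cannot be lowered if the entries are only assumed independent, or only assumed identically distributed. We show that the two assumptions together lower it to a quantity that tends to zero.

Put $N=\min(n,m)$ and define $\gamma_N\in(0,1)$ by

$$\gamma_N=(1-\gamma_N)^N .\tag{3}$$

Thus $\gamma_1=1/2$, $\gamma_2=(3-\sqrt5)/2$ and $\gamma_N\sim(\log N)/N$. Our main result is that, for i.i.d. entries and all sufficiently large $N$, the best constant is exactly $\gamma_N$. No moment, symmetry or continuity assumption is made.

Section 2 discusses earlier work. Section 3 states the duality results and reduces the main one to an inequality for weighted averages. Section 4 compares the tail probabilities of two mixed strategies, and Section 5 proves the inequality. Section 6 concludes.

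## 2. Literature review

Chance constraints were brought into random-payoff games by Charnes, Kirby, and Raike (1968). Related models were studied by Cassidy, Field, and Kirby (1972) and Blau (1974), and joint constraints by Song (1992). The closest work to ours is Cheng et al. (2016). Besides weak duality for (1) and (2), it contains strong duality under additional assumptions and approximations for independent normal entries. Later work on random-payoff and chance-constrained games includes Singh and Lisser (2018), Račko (2021), and Madani, Lisser, and Toffano (2026). We know of no earlier distribution-free duality threshold that decreases with the size of the game.

Games with i.i.d. entries have mostly been studied through the value of the realized matrix; see Cover (1966) and Cosson and Massoulié (2026). There the strategies may depend on $A$, whereas in (1) and (2) they are fixed in advance.

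Our problem is also one about weighted sums of i.i.d. variables. Yu (2011) compares such sums by majorization under log-concavity assumptions. Milojević and Sudakov (2026) and Liu (2026) study the probability that a weighted Bernoulli sum reaches its mean. Bellec and Fritz (2024) and Zaytsev and Bellec (2026) maximize the probability of one fixed linear inequality over i.i.d. laws. We need to handle two inequalities with a common threshold, uniformly over the law and both weight vectors.

The device of adding permuted copies of a linear inequality is well known and appears, for example, in Bellec and Fritz (2024). We combine it with the correlation inequality of Harris (1960) and the theorem of Rado (1952). We also use classical truncation and moment arguments, and the inequality of Feige (2006). The sharp form of the latter, due to Ling (2026), is not needed.

## 3. Weak duality

We begin with an elementary observation, for which no novelty is claimed. It shows why an assumption on $A$ is needed.

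**Proposition 3.0.1.** *If $\alpha+\beta>1$, then $P^*\le D^*$ for every random matrix. If $\alpha+\beta\le1$, then in every size $P^*>D^*$ for some matrix with identically distributed entries, and for some matrix with independent entries.*

**Proof.** If $\alpha+\beta>1$, the events in (1) and (2) intersect, and on the intersection $d\le x^TAy\le t$.

Otherwise let $\xi$ be Bernoulli with mean $\alpha$. For the first example, let every entry equal $\xi$. For the second, let the first row be $(\xi,1,\dots,1)$ and the other rows be zero. In both cases the first pure strategies give $P^*\ge1$ and $D^*\le0$. ∎

**Theorem 3.0.2 ("Sharp Weak Duality").** *There is an absolute constant $N_0$ such that the following holds for $N=\min(n,m)\ge N_0$.*

1. *If the entries of $A$ are i.i.d. and $\alpha,\beta>\gamma_N$, then $P^*\le D^*$. If in addition their law has no atoms, then $P^*<D^*$.*
2. *If $\alpha=\beta=\gamma_N$, then $P^*>D^*$ for some matrix with i.i.d. Bernoulli entries.*

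Part 2 follows from (3) and the next proposition.

**Proposition 3.0.3.** *Let $n,m\ge2$. If $\beta\le(1-\alpha)^n$ or $\alpha\le(1-\beta)^m$, then $P^*>D^*$ for some matrix with i.i.d. Bernoulli entries.*

**Proof.** In the first case let the entries have mean $\alpha^{1/m}$. The first row consists of ones with probability $\alpha$, so $P^*\ge1$. With probability $(1-\alpha)^n\ge\beta$ every row contains a zero, so the uniform strategy gives $D^*\le1-1/m$. The second case follows by exchanging the players and the values $0$ and $1$. ∎

For part 1, let $X,X_1,X_2,\dots$ be i.i.d. real random variables. For a probability vector $z$, write

$$z\cdot X=\sum_i z_iX_i,\qquad F(z)=\Pr\{z\cdot X\ge0\},\qquad G(z)=1-F(z).$$

**Theorem 3.0.4.** *There is an absolute constant $N_0$ such that, if $N=\min(n,m)\ge N_0$, then for every law of $X$ and all $x\in\Delta_n$, $y\in\Delta_m$,*

$$\min\{F(x)^m,\ G(y)^n\}\le\gamma_N .$$

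This is proved in Sections 4 and 5.

**Proof of Theorem 3.0.2, part 1.** Suppose that $P^*>D^*$, or that $P^*=D^*$ and the law has no atoms. Let $X$ have the law of $A_{11}-P^*$, and let $x,y$ be optimal. The columns of $A$ are independent, and so are its rows. Hence

$$F(x)^m\ge\alpha,\qquad G(y)^n\ge\beta,\tag{4}$$

which contradicts Theorem 3.0.4. ∎

We shall often use Harris's inequality (Harris, 1960; Esary, Proschan, and Walkup, 1967). It states that, for independent real variables, the probability of an intersection of increasing events is at least the product of their probabilities. The same holds for decreasing events. A first application gives a bound without any size restriction.

**Proposition 3.0.5.** *Let $A$ be $n\times n$ with i.i.d. entries. Then $P^*\le D^*$ whenever $\alpha,\beta>4^{-n/(n+1)}$. For $n=2$, weak duality holds for all i.i.d. laws if and only if $\beta>(1-\alpha)^2$ and $\alpha>(1-\beta)^2$.*

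**Proof.** Suppose $P^*>D^*$, so that (4) holds. Consider the linear system which says that a convex combination of the cyclic shifts of $x$ equals a nonnegative combination of the cyclic shifts of $y$. It has $n+1$ equations, and equal coefficients solve it. A basic feasible solution therefore gives a vector $z\in\Delta_n$ that combines $i\ge1$ shifts of $x$ and also $j\ge1$ shifts of $y$, with $i+j\le n+1$. By Harris's inequality,

$$1=F(z)+G(z)\ge\alpha^{i/n}+\beta^{j/n}\ge2\min(\alpha,\beta)^{(n+1)/(2n)} .$$

This proves the first claim. For $n=2$ it gives $\alpha+\sqrt\beta\le1$ or $\sqrt\alpha+\beta\le1$. Proposition 3.0.3 gives the converse. ∎

## 4. Comparison of two mixed strategies

We use the following known inequalities.

* **Feige (2006, Theorem 1).** If $Z$ is a sum of independent nonnegative variables with means at most $1$, then $\Pr\{Z<\mathbb EZ+d\}\ge\min\{d/(1+d),1/13\}$ for every $d>0$.
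* **Chernoff and Paley–Zygmund.** If $Z$ is a sum of independent $[0,u]$-valued variables, then
$$\Pr\{Z\le \mathbb EZ/2\}\le e^{-\mathbb EZ/(8u)},\qquad \Pr\{Z\ge \mathbb EZ/2\}\ge\frac{\mathbb EZ}{4(\mathbb EZ+u)}.$$
* **Doob.** Let $\bar U_k$ be the running averages of i.i.d. copies of a bounded variable $U\ge0$. They form a reverse martingale, so for $u>0$,
$$\Pr\{\sup_k\bar U_k>2\mathbb EU\}\le\frac12,\qquad \Pr\{\sup_{k\ge r}|\bar U_k-\mathbb EU|>u\}\le\frac{\operatorname{Var}U}{ru^2}.$$

From now on $x\in\Delta_n$ and $y\in\Delta_m$ are sorted in nonincreasing order and extended by zeros. Put $T_x(k)=\sum_{i>k}x_i$, and define $T_y$ in the same way. For integers $k,l\ge0$ let

$$f(k)=\min\{l\ge0:T_y(l)\le T_x(k)\},\qquad g(l)=\min\{k\ge0:T_x(k)\le T_y(l)\}.$$

The numbers

$$a=\max_{k\ge1}\frac{f(k)}k\in[1,m],\qquad b=\max_{l\ge1}\frac{g(l)}l\in[1,n]$$

measure how much more spread out each strategy can be than the other.

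**Lemma 4.0.1.** *If $T_y(k)\ge T_x(k)$ for all $k$, then $F(y)\ge F(x)^m$.*

**Proof.** The vector $x$ has at most $m$ nonzero entries and majorizes $y$ in $\mathbb R^m$. By Rado's theorem, $y$ is a convex combination of permutations of $x$. By Carathéodory's theorem in dimension $m-1$, at most $m$ permutations are needed. Now apply Harris's inequality. ∎

**Lemma 4.0.2.** *We have $ab\le\max(n,m)$.*

**Proof.** Write $a=f(k)/k$ and $b=g(l)/l$. If $l<f(k)$ and $k<g(l)$, then $T_y(l)>T_x(k)>T_y(l)$, which is impossible. If $l\ge f(k)$, then $ab\le g(l)/k\le n$. If $k\ge g(l)$, then $ab\le f(k)/l\le m$. ∎

**Lemma 4.0.3.** *For every $\eta>0$ there is $c>0$, depending only on $\eta$, with the following property. If $X$ has no atoms and $G(x)\le c$, then*

$$F(y)\ge\frac cb\exp\{-(1+\eta)\,a\,G(x)\}.$$

**Proof.** Fix $\kappa\in(0,1/10]$ with $(1-\kappa)^{-5}\le1+\eta$. Let $\varepsilon=G(x)$ be sufficiently small in terms of $\kappa$, and put $S=x\cdot X$. After a positive rescaling of $X$, we may assume $\Pr\{S>1\}=\kappa^2$. Choose $q$ with $\Pr\{X<q\}=\kappa$, and put $\xi_i=X_i-q$. Then $S=q+\sum_ix_i\xi_i$.

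*Large terms of $S$ are rare.* The variable $S_i=S-x_i\xi_i$ is independent of $\xi_i$. Considering the sign of $\xi_i$ gives

$$\Pr\{S_i>1\}\le\frac{\kappa^2}{1-\kappa}\le\kappa,\qquad\Pr\{S_i<0\}\le\frac\varepsilon\kappa\le\kappa .$$

Let $\Lambda_\pm=\sum_i\Pr\{\pm x_i\xi_i>1\}$. The number of indices with $x_i\xi_i<-1$ and $S_i\le1$ has mean at least $(1-\kappa)\Lambda_-$ and second moment at most $\Lambda_-+\Lambda_-^2$. If this number is positive, then $S<0$. Cauchy–Schwarz gives $(1-\kappa)^2\Lambda_-/(1+\Lambda_-)\le\varepsilon$.

Counting the indices with $x_i\xi_i>1$ and $S_i\ge0$ gives in the same way $(1-\kappa)^2\Lambda_+/(1+\Lambda_+)\le\kappa^2$. Hence

$$\Lambda_-\le(1-\kappa)^{-3}\varepsilon,\qquad\Lambda_+\le\kappa/2.\tag{5}$$

*A truncation of $S$ has positive mean.* Let $\psi(u)=\min(u,1)$ for $u\ge-1$, and $\psi(u)=0$ for $u<-1$. Put

$$S'=q+\sum_i\psi(x_i\xi_i),\qquad S'_i=S'-\psi(x_i\xi_i).$$

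If $S'<\min(S,1)$, then some $i$ has $x_i\xi_i>1$ and $S_i'<0$. Also $\Pr\{S'_i<0\}\le\Pr\{S'<0\}/\kappa$. By (5),

$$\Pr\{S'<\min(S,1)\}\le\tfrac12\Pr\{S'<0\}.$$

It follows that $\Pr\{S'<0\}\le2\varepsilon$ and $\Pr\{S'\ge1\}\ge\kappa^2-\varepsilon\ge\kappa^2/2$.

We claim that $\nu:=\mathbb ES'\ge\kappa^2/4$. Suppose not, and put $Y=S'-\nu$ and $\tau^2=\mathbb EY^2$. By Cauchy–Schwarz on the event $S'<0$,

$$\mathbb EY^+=\mathbb EY^-\le\kappa^2/4+\tau\sqrt{2\varepsilon}.\tag{6}$$

The centered summands of $Y$ are bounded by $2$, so $\mathbb EY^4\le3\tau^4+4\tau^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\tau^2/\sqrt{3\tau^2+4}$. If $\tau\ge2$, this is at least $\tau/2$, contrary to (6). If $\tau<2$, then (6) contradicts $\mathbb EY^+\ge(1-\nu)\kappa^2/2\ge3\kappa^2/8$. The claim follows.

*Transfer to $y$.* Put $R=b/\kappa$. For $w>0$ let

$$k=k(w)=\#\{i:x_iw>1\},\qquad l=l(w)=\#\{j:y_jw>R\},\qquad r(w)=\max\{f(k),l\}.$$

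If $l>f(k)$, then

$$(l-f(k))R<w\,[T_y(f(k))-T_y(l)]\le w\,[T_x(k)-T_x(g(l))]\le g(l)\le\kappa Rl .$$

So in all cases

$$r(w)\le\frac{f(k)}{1-\kappa}\le\frac{a\,k(w)}{1-\kappa}.\tag{7}$$

Call a value $\xi<0$ *discarded at $j$* if $j\le r(-\xi)$. Put $\phi_j(\xi)=0$ for such values, and $\phi_j(\xi)=\min(y_j\xi,R)$ for all other real values. Then $|\phi_j|\le R$. For $w>0$,

$$\sum_j\phi_j(w)=lR+wT_y(l)\ge g(l)+wT_x(g(l))\ge\sum_i\psi(x_iw),$$

$$\sum_j\phi_j(-w)=-wT_y(r(w))\ge-wT_x(k)=\sum_i\psi(-x_iw).$$

Therefore $Q=q+\sum_j\phi_j(\xi_j)$ has mean at least $\nu\ge\kappa^2/4$. Apply Feige's inequality to the variables $(R-\phi_j(\xi_j))/(2R)$, with $d=\kappa^2/(8R)$. It gives $\Pr\{Q>0\}\ge\kappa^3/(16b)$.

Let $s_j$ be the probability that $\xi_j$ is discarded at $j$. By (7), $\sum_js_j\le a\Lambda_-/(1-\kappa)$. Whenever $\xi_j$ is discarded, replace $X_j$ by an independent sample from the law of $X$ given $X\ge q$. The resulting variables $X_j'$ are independent and satisfy $\sum_jy_jX'_j\ge Q$. The law of $X'_j$ has density at most $1+s_j/(1-\kappa)$ with respect to that of $X$. Using (5), we obtain

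$$F(y)\ge\exp\Big\{-\sum_j\frac{s_j}{1-\kappa}\Big\}\Pr\{Q>0\}\ge\frac{\kappa^3}{16b}\,e^{-(1+\eta)a\varepsilon}.\qquad∎$$

## 5. Proof of Theorem 3.0.4

Suppose the theorem is false. Then there is a sequence of instances with $N\to\infty$ and

$$F(x)^m>\gamma,\qquad G(y)^n>\gamma,\qquad\text{where }\gamma=\gamma_N .$$

All limits below are along this sequence, and inequalities are asserted for its sufficiently late terms. The letter $c$ denotes positive constants that do not depend on the term.

Adding a sufficiently small independent positive uniform noise to each $X_i$ preserves both strict inequalities. So we may assume that $X$ has no atoms. The situation is then symmetric under $(X,x,y,n,m)\mapsto(-X,y,x,m,n)$, which exchanges $a$ and $b$.

Put $L=\log(1/\gamma)$, so that $L\sim\log N$ and $\gamma\sim L/N$. Our assumptions read

$$\varepsilon:=G(x)<\varepsilon_0:=1-\gamma^{1/m}\le\frac Lm,\qquad\delta:=F(y)<1-\gamma^{1/n}\le\min\Big\{\gamma,\frac Ln\Big\}.\tag{8}$$

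We first show that one strategy is nearly pure, as in Proposition 3.0.3. We then build disjoint events on which $y\cdot X\ge0$, with total probability too large for (8).

### 5.1. One strategy is nearly pure

Put $\bar a=a/m$ and $\bar b=b/n$. We claim that $\max(\bar a,\bar b)\to1$. Otherwise $\bar a,\bar b\le1-2\eta$ along a subsequence, for some $\eta>0$. Lemma 4.0.3, its symmetric version, Lemma 4.0.2 and (8) give

$$\bar b\ge\frac cLe^{-(1+\eta)\bar aL},\qquad\bar a\ge\frac cLe^{-(1+\eta)\bar bL},\qquad\bar a\bar b\le\frac1N .$$

Since $e^{-L}\ge1/N$, the first two inequalities yield $\bar a,\bar b\ge cN^{\eta-1}/L$. The third then yields $\bar a,\bar b=O(LN^{-\eta})$. Substituting this in the first two gives $\bar a,\bar b\ge c/(2L)$, a contradiction.

By symmetry, and after passing to a subsequence, we may assume $a\sim m$. Since $f(k)\le m$ for all $k$, this forces $f(1)\sim m$. Put

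$$h=\lceil m/2\rceil,\qquad\rho=y_h\le2/m,\qquad\theta=1-x_1 .$$

Then $\theta<T_y(f(1)-1)\le(m-f(1)+1)\rho$. So $\rho>0$ and

$$\theta=o(m\rho),\qquad\theta=o(1).\tag{9}$$

Because $F(y)<\gamma<F(x)^m$, Lemma 4.0.1 gives some $k\ge1$ with $T_y(k)<T_x(k)$. Necessarily $f(1)\le k<n$. Consequently

$$n\ge(1-o(1))m,\qquad L\sim\log m,\qquad\gamma\sim\varepsilon_0\sim L/m .$$

Moreover $y_j<x_j$ for some $j$ with $k<j\le n$. Hence

$$y_m<x_h\quad\text{if }n\le m.\tag{10}$$

Choose $v$ with $\Pr\{X<-v\}=\varepsilon_0/2$. If $v\le0$, then $\delta\ge(1-\varepsilon_0/2)^m>\gamma$, contrary to (8). So we may rescale $X$ to have

$$\Pr\{X<-1\}=\varepsilon_0/2 .$$

### 5.2. Positive values of $X$

Put

$$M=\mathbb E\min(X^+,L),\qquad\pi=\Pr\{X>L\},\qquad Z_k=\sum_{j\le k}X_j^+ .$$

**Lemma 5.2.1.** *We have $M=o(\varepsilon_0)$ and $n\pi\le3Lm^{-1/6}$. The event*

$$\mathcal G_1=\{y\cdot X\ge0,\ \max_{j\le m}X_j>L\}$$

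*has probability at least $m^{1/6}\pi/3$.*

**Proof.** Fix $\zeta\in(0,1/2]$ and put $\kappa=\zeta/20$. Choose $u'$ with $\Pr\{X>u'\}=\kappa/n$. Put $u=\max(u',L)$ and $\bar M=\mathbb E\min(X^+,u)$, so that $\bar M\ge M$.

By a union bound and Markov's inequality, $\sum_{i\ge2}x_iX_i\le\theta\bar M/\kappa$ with probability at least $1-2\kappa$. Let $t_0=2\theta\bar M/\kappa$. If also $X_1<-t_0$, then $x\cdot X<0$. Together with (9), this gives

$$\Pr\{X<-t_0\}\le(1+3\kappa)\varepsilon_0,\qquad t_0/\rho=o(h\bar M).$$

Choose $v'$ with $\Pr\{X<-v'\}=(1+3\kappa-\zeta)\varepsilon_0$. This probability exceeds $\varepsilon_0/2$, so $v'<1$. Let $\mathcal A$ be the increasing event defined by three conditions:

* $X_j\ge-t_0$ for $j\le h$;
* $X_j\ge-v'$ for $h<j\le m$;
* at most $\zeta L$ indices $j\in(h,m]$ have $X_j<-t_0$.

Given the first two conditions, the count in the third has mean at most $(1+o(1))\zeta L/2$. By Markov's inequality,

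$$\Pr(\mathcal A)\ge m^{-(1+3\kappa-\zeta/2)+o(1)}\ge m^{-1+\zeta/3}.$$

On $\mathcal A$ we have

$$y\cdot X\ge\rho Z_h-t_0-\rho\zeta L.\tag{11}$$

Suppose $h\bar M>4\zeta L$. Then the right side of (11) is nonnegative when $Z_h\ge h\bar M/2$. Considering the cases $u=L$ and $u=u'$ gives

$$h\bar M/u\ge\min(4\zeta,h\kappa/n)\ge cm/n.$$

Paley–Zygmund, applied to $\sum_{j\le h}\min(X_j^+,u)$, yields $\Pr\{Z_h\ge h\bar M/2\}\ge cm/n$. Harris's inequality now gives $\delta\ge cm^{\zeta/3}/n$, contrary to (8).

Thus $h\bar M\le4\zeta L$ eventually. Since $\zeta$ was arbitrary, $M=o(\varepsilon_0)$. As $L\pi\le M$, we also get $m\pi=o(1)$.

Now take $\zeta=1/2$. Then $t_0/\rho=o(L)$, so by (11) the event $\mathcal A\cap\{\max_{j\le h}X_j>L\}$ is contained in $\mathcal G_1$. By Harris's inequality,

$$\Pr(\mathcal G_1)\ge m^{-5/6}\big(1-(1-\pi)^h\big)\ge m^{1/6}\pi/3 .$$

The bound on $n\pi$ follows from $\Pr(\mathcal G_1)\le\delta<L/n$. ∎

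### 5.3. Negative values of $X$

Choose $w'$ with $\Pr\{X>w'\}=200L/m$. Put $w=\max(w',0)$ and $\mu=\mathbb E\min(X^+,w)$. Then

$$\mu\ge200Lw/m,\qquad\Pr\{X>3\mu\}\le1/3+o(1).\tag{12}$$

Define

$$i_0=\lceil m/L^4\rceil,\qquad t=3\theta\mu,\qquad V=m\mu/L^2,$$

$$s=\Pr\{X<-V\},\qquad\sigma=\Pr\{-V\le X<-t\}.$$

Split $\varepsilon=\varepsilon_1+\varepsilon_2$, where

$$\varepsilon_1=\Pr\{x\cdot X<0,\ X_1<-V\},\qquad\varepsilon_2=\Pr\{x\cdot X<0,\ X_1\ge-V\}.$$

**Lemma 5.3.1.** *We have $\mu>0$, $x_{i_0}\le\mu/8$, $s=O(\varepsilon_0)$ and $\sigma=O(\varepsilon_2)$. If $x_2>4\mu$, then $\varepsilon_2\ge c\varepsilon_0$.*

**Proof.** Let $\tilde X_i=X_i^+$ for $i\le i_0$, and $\tilde X_i=X_i$ for $i>i_0$. The event

$$\mathcal E=\Big\{\sum_{i=2}^k\tilde X_i\le2(k-1)\mu\ \text{ for }2\le k\le n\Big\}$$

is decreasing and independent of $X_1$. We first show that $\Pr(\mathcal E)\ge c$. Put $k_0=\lceil20m/L\rceil$, and consider five decreasing events:

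1. $X_i\le w$ for $2\le i\le k_0$.
2. The running averages of $\min(X_i^+,w)$, $i\ge2$, never exceed $2\mu$.
3. $X_i\le L$ for $2\le i\le n$.
4. The running averages of $\min(X_i^+,L)$, $i\ge2$, never exceed $2M$.
5. For every $k\ge k_0$, at least $k\varepsilon_0/8$ indices $i\in(i_0,k]$ have $X_i<-1$.

The first has probability at least $(1-200L/m)^{k_0}\ge c$. The third has probability $1-o(1)$ by Lemma 5.2.1. By Doob's inequalities, the second and fourth each have probability at least $1/2$, and the fifth fails with probability at most $8/((k_0-i_0)\varepsilon_0)\le1/2$. By Harris's inequality, all five hold together with probability at least $c$.

Events 1 and 2 give the inequalities defining $\mathcal E$ for $k\le k_0$. For $k>k_0$, events 3, 4 and 5 bound the sum by $2kM-k\varepsilon_0/8<0$. Hence $\Pr(\mathcal E)\ge c$.

Since $x$ is sorted, summation by parts shows that on $\mathcal E$,

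$$x\cdot X\le x_1X_1+2\theta\mu-\sum_{i=2}^{i_0}x_iX_i^- .$$

In particular, $\mathcal E$ and $X_1<-t$ together imply $x\cdot X<0$. This gives $cs\le\varepsilon_1\le\varepsilon_0$ and $c\sigma\le\varepsilon_2$.

The event $\mathcal B=\{-V\le X_1\le3\mu\}$ has probability at least $1/2$ by (12). On $\mathcal B\cap\mathcal E$,

$$x\cdot X\le4\mu-\sum_{i=2}^{i_0}x_iX_i^- .\tag{13}$$

If $\mu=0$, then (13) gives $\varepsilon\ge c$, because $x\cdot X$ has no atoms. So $\mu>0$.

Suppose $x_{i_0}>\mu/8$. The right side of (13) is negative if at least $32$ of $X_2,\dots,X_{i_0}$ lie below $-1$. This event is decreasing, and it has probability at least $cL^{-96}$ because $i_0\varepsilon_0\sim L^{-3}$. Harris's inequality gives $\varepsilon\ge cL^{-96}$, contrary to (8).

Finally, if $x_2>4\mu$, the right side of (13) is negative when $X_2<-1$. Harris's inequality then gives $\varepsilon_2\ge c\varepsilon_0$. ∎

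The next lemma says that a value $X_1<-V$ is rarely compensated by the other terms of $x\cdot X$.

**Lemma 5.3.2.** *We have*

$$s+\pi\le\varepsilon_0-(1-o(1))\varepsilon_2+O(\varepsilon_0n\pi)+m^{-10}.$$

**Proof.** Let $W=\sum_{i\ge2}x_iX_i$. Since $x_1\ge2/3$,

$$s-\varepsilon_1=\Pr\{X_1<-V,\ x\cdot X\ge0\}\le s\Pr\{W>2V/3\}.$$

Put $\hat X=\min(X^+,L)-\mathbf 1\{X<-1\}$, and define $\hat X_i$ likewise. By Lemma 5.2.1,

$$\mathbb E\hat X\le-\varepsilon_0/4,\qquad\mathbb E\hat X^2\le LM+\varepsilon_0/2\le L\varepsilon_0/4.$$

The inequality $e^z\le1+z+z^2$ for $z\le1$ shows that $\mathbb Ee^{\lambda\hat X}\le1$ for $0\le\lambda\le1/L$. Let $I=\{i\ge2:x_i\le4\mu\}$. The exponential Markov inequality gives

$$\Pr\Big\{\sum_{i\in I}x_i\hat X_i\ge V/3\Big\}\le e^{-V/(12\mu L)}\le m^{-10}.$$

Suppose that $W>2V/3$, that this last event does not occur, and that $X_2,\dots,X_n\le L$. Since $\theta<1/3$, some index $i\ge2$ outside $I$ must have $X_i>V$. By Lemma 5.3.1 there are fewer than $i_0$ indices outside $I$, so this has probability at most

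$$i_0(\mu/V+200L/m)=o(1).$$

It is possible only if $x_2>4\mu$, and in that case $s=O(\varepsilon_2)$ by Lemma 5.3.1. Altogether,

$$s\le\varepsilon_1+sn\pi+m^{-10}+o(\varepsilon_2).$$

The claim follows from $\varepsilon_1<\varepsilon_0-\varepsilon_2$, $s=O(\varepsilon_0)$ and $n\varepsilon_0\ge1$. ∎

### 5.4. The main event

**Lemma 5.4.1.** *The event $\mathcal G_2=\{y\cdot X\ge0,\ -V\le X_j\le L\text{ for all }j\le m\}$ satisfies*

$$\Pr(\mathcal G_2)\ge(1-s-\pi)^m\exp\{-o(m\sigma)-2m^{-10}\}.$$

**Proof.** Put $H=\lceil m/\sqrt L\rceil$. Condition on the event that $X_j\in[-t,L]$ for $j\le H$ and $X_j\in[-V,L]$ for $H<j\le m$. Its probability is at least

$$(1-s-\pi)^m(1-2\sigma)^H=(1-s-\pi)^me^{-o(m\sigma)}.$$

In the rest of this proof, probabilities and means are conditional.

The variables remain independent. By (12), each $\min(X_j^+,w)$ has mean at least $\mu-w\pi=(1-o(1))\mu$. Chernoff's inequality and (12) give

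$$\Pr\{Z_k<k\mu/3\}\le e^{-24kL/m}.$$

This is at most $m^{-10}$ for $k=h$, and it is $o(1)$ for $k=H$.

Let $K$ count the indices $j\in(H,m]$ with $X_j<-t$. Then $K$ is independent of $Z_H$, and $\mathbb EK\le2m\sigma=O(L)$. With $Y=\sum_jy_jX_j^+$, we have

$$y\cdot X\ge Y-t-y_HVK,\qquad Y\ge\max(\rho Z_h,\ y_HZ_H).$$

If $Z_h\ge h\mu/3$, then $t\le Y/2$ by (9). Also $y_HVK\le Y/2$ if $K=0$, or if $K\le L^{5/4}$ and $Z_H\ge H\mu/3$. Hence

$$\Pr\{y\cdot X<0\}\le m^{-10}+o(1)\Pr\{K\ge1\}+2m\sigma L^{-5/4}\le m^{-10}+o(\min\{1,m\sigma\}).$$

This proves the lemma. ∎

### 5.5. The contradiction

Recall that $(1-\varepsilon_0)^m=\gamma$ and $\sigma=O(\varepsilon_2)$. Lemmas 5.3.2 and 5.4.1 give

$$\Pr(\mathcal G_2)\ge\gamma\big(1+m\varepsilon_2/2-O(Ln\pi)-O(m^{-9})\big).$$

By Lemma 5.2.1, $Ln\pi=o(1)$. Thus $L/n>\delta\ge(1-o(1))\gamma$, which forces $n\sim m$. The loss $O(\gamma Ln\pi)=O(L^2\pi)$ is therefore at most $\Pr(\mathcal G_1)$. Since $\mathcal G_1$ and $\mathcal G_2$ are disjoint,

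$$\delta\ge\Pr(\mathcal G_1)+\Pr(\mathcal G_2)\ge\gamma\big(1+m\varepsilon_2/2-O(m^{-9})\big).\tag{14}$$

*Case $n>m$.* Here $N=m$, so $\gamma^{1/m}=1-\gamma$. By (8),

$$\delta<1-(1-\gamma)^{m/(m+1)}\le\gamma\Big(1-\frac{1-\gamma}{m+1}\Big).$$

This contradicts (14).

*Case $n\le m$.* We find a third event that outweighs the error in (14). By (10) and Lemma 5.3.1, $y_m<x_h\le x_{i_0}\le\mu/8$.

Since $\delta<\gamma$, (14) gives $m\varepsilon_2=o(1)$, and hence $m\sigma=o(1)$. Lemma 5.3.2 gives $s+\pi\le(1+o(1))\varepsilon_0$. Also $s\ge3\varepsilon_0/4$, because otherwise Lemma 5.4.1 would give $\delta\ge m^{-3/4-o(1)}>\gamma$. Therefore

$$\Pr\{-1\le X<-V\}=s-\varepsilon_0/2\ge\varepsilon_0/4 .$$

It follows that the event

$$\mathcal C=\{-1\le X_m<-V,\ \ -t\le X_j\le L\text{ for all }j<m\}$$

has probability at least $m^{-2-o(1)}$.

Given $\mathcal C$, the variable $U=\sum_{j<m}y_j\min(X_j^+,w)$ lies in $[0,w]$. Its conditional mean is at least $(1-o(1))\mu$, since $y_m\le1/m$. By (12),

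$$\Pr\{U\ge\mu/2\mid\mathcal C\}\ge\frac{\mu}{3w}\ge\frac1m .$$

So $\mathcal G_3=\mathcal C\cap\{U\ge\mu/2\}$ has probability at least $m^{-4}$. It is disjoint from $\mathcal G_1$ and $\mathcal G_2$, and on it

$$y\cdot X\ge\mu/2-t-\mu/8>0.$$

Adding $\Pr(\mathcal G_3)$ to (14) gives $\delta\ge\gamma-O(m^{-9})+m^{-4}>\gamma$, contrary to (8).

This proves Theorem 3.0.4, and with it Theorem 3.0.2. ∎

## 6. Conclusions

For games with i.i.d. payoffs and sufficiently many strategies on both sides, the best constant in the weak duality theorem is the root $\gamma_N$ of $\gamma=(1-\gamma)^N$. It depends only on the smaller dimension $N$ and is asymptotic to $(\log N)/N$. In these games, atomless payoffs always have a positive duality gap when both levels exceed $\gamma_N$.

Two questions remain open. The proof gives no useful value of $N_0$, so it does not decide whether $\gamma_N$ is the best constant for all $n,m\ge2$. For unequal levels, we do not know whether Proposition 3.0.3 describes every pair $(\alpha,\beta)$ at which weak duality can fail for i.i.d. payoffs. Proposition 3.0.5 answers both questions affirmatively for $2\times2$ games.
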